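# On the Open Cases in the Intertranslatability of Argumentation Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Dvořák and Woltran classified the efficient (logarithmic-space) translations between seven semantics for abstract argumentation, leaving five cases open. We settle all five. Efficient exact translations from grounded to preferred, semi-stable or stage semantics exist iff L = P. Efficient faithful translations from preferred or semi-stable to stage semantics exist iff UP = coNP, and the same holds if a bounded number of target extensions may be discarded. This second obstacle disappears unconditionally if we allow the translation polynomial time with an NP oracle, or let an extension be represented several times, or discard $O(s/\log s)$ extensions for frameworks of size $s$. The last bound is optimal under the nondeterministic exponential time hypothesis.

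## 1. Introduction

Translations compare semantics for argumentation frameworks (AFs; Dung, 1995) more finely than the complexity of decision problems does. A translation for $\sigma\Rightarrow\tau$ turns an AF $F$ into an AF whose $\tau$-extensions describe the $\sigma$-extensions of $F$. It is *exact* if the two collections are equal, and *faithful* if deleting the auxiliary arguments gives a bijection between them. In the *weak* variants of these notions, the members of a fixed collection of *remainder sets* are discarded first.

Dvořák and Woltran (2011) studied efficient translations between grounded, admissible, stable, complete, preferred, semi-stable and stage semantics. Their classification (Table 2 of their paper) has five open entries. Three ask for exact translations from grounded to preferred, semi-stable and stage semantics. The other two ask for weakly faithful translations from preferred and semi-stable to stage semantics. These two determine the top of the hierarchy. Semi-stable and stage semantics have the same complexity for acceptance and verification, and stage semantics translates into semi-stable semantics, so the question is whether the two are equivalent.

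The closest later work is by Dvořák and Spanring (2012, 2017), who obtain a hierarchy of the semantics for translations that need not be efficient. Dunne, Dvořák, Linsbichler, and Woltran (2015) characterize the collections of extensions that the main semantics can realize, also without resource bounds. To our knowledge, the five entries have remained open. For default logics, Liberatore (2007) showed that translations of polynomial size can exist where polynomial-time ones are unlikely to. We find such a gap between semi-stable and stage semantics.

The answer for stage semantics depends on a detail of the definitions. Dvořák and Woltran do not bound the collection of remainder sets, although their translations use at most one such set. We treat both the finite and the unrestricted reading. The paper is organized as follows.

- Section 2 recalls the semantics and shows that stage extensions can be verified in polynomial time in AFs with boundedly many of them.
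- Section 3 defines the properties of translations and gives a general method for making translations monotone.
- Section 4 gives three unconditional translations from preferred and semi-stable to stage semantics. The first is efficient and weakly faithful. Its collection of remainder sets is infinite, but only $O(s/\log s)$ of them need occur for an AF of size $s$ (Theorem 1). The second is faithful, has polynomial size, and is computed with an NP oracle (Theorem 2). The third is efficient and discards nothing, but may represent an extension several times (Theorem 3).
- Section 5 shows that an efficient faithful translation for these two cases, or one with finitely many remainder sets, exists iff UP = coNP (Theorem 4). The same equivalence holds for nine further entries, which were previously ruled out under the stronger assumption NP ≠ coNP. The bound $O(s/\log s)$ is optimal under the nondeterministic exponential time hypothesis (Theorem 5). The three exact translations from grounded semantics exist iff L = P (Theorem 6).
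- Section 6 summarizes the results.

## 2. Argumentation Frameworks

We first fix notation and then collect the complexity results needed later.

**Definition 1.** An *AF* is a pair $F=(A,R)$, also written $(A_F,R_F)$, where $A$ is a finite non-empty set of arguments and $R\subseteq A\times A$. Its *size* is $\|F\|=|A|+|R|$. We write $a\rightarrowtail b$ ("$a$ attacks $b$") for $(a,b)\in R$. A set attacks, or is attacked by, an argument if one of its members does, or is. The *range* of $S\subseteq A$ is $S^+_F=S\cup\{b\mid S\rightarrowtail b\}$. The set $S$ is *conflict-free* if it attacks none of its members, and it *defends* $a$ if it attacks every attacker of $a$.

Union and inclusion of AFs are taken componentwise. We omit the index of a range when the AF is clear.

**Definition 2.** A conflict-free set $S$ of $F$ is

- *stable* ($stb$) if $S^+=A$;
- *admissible* ($adm$) if it defends all its members;
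- *complete* ($com$) if it is admissible and contains every argument it defends;
- *grounded* ($grd$) if it is the least complete set;
- *preferred* ($prf$) if it is a $\subseteq$-maximal admissible set;
- *semi-stable* ($sem$) if it is admissible and its range is $\subseteq$-maximal among the ranges of admissible sets;
- a *stage extension* ($stg$) if its range is $\subseteq$-maximal among the ranges of conflict-free sets.

The collection of extensions of $F$ under a semantics $\sigma$ is denoted by $\sigma(F)$.

If $X\subsetneq Y$ are conflict-free, then $X^+\subsetneq Y^+$. Hence stage extensions are maximal conflict-free sets, and semi-stable extensions are preferred. By finiteness, the range of each conflict-free set is contained in that of a stage extension, and the range of each admissible set is contained in that of a semi-stable extension. If $stb(F)\neq\emptyset$, then $stb(F)=sem(F)=stg(F)$.

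Verifying an extension is in L for $adm$, $stb$ and $com$, and in coNP for $prf$, $sem$ and $stg$ (see Dvořák & Woltran, 2011, Table 1). The class UP (Valiant, 1976) consists of the languages accepted by nondeterministic polynomial-time machines with at most one accepting path on each input. Since $\mathrm{coNP}\subseteq\mathrm{UP}$ implies $\mathrm{NP}=\mathrm{coNP}$, this inclusion is equivalent to $\mathrm{UP}=\mathrm{coNP}$.

Our lower bounds for translations into stage semantics rest on the following notion.

**Definition 3.** Let $k\ge 0$. A conflict-free set $E$ of an AF $G$ is *$k$-certified* if there is a set $Y\subseteq E^+$ with $|Y|\le k$ such that every conflict-free set $X$ with $|X|\le k+1$ and $Y\subseteq X^+$ satisfies $X^+\subseteq E^+$.

If $G$ has $N$ arguments, exhaustive search decides this property in time $(N+1)^{2k+O(1)}$.

**Proposition 1.** *Every $k$-certified set of $G$ is a stage extension. If $|stg(G)|\le k+1$, then every stage extension of $G$ is $k$-certified.*

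*Proof.* Let $E$ be $k$-certified by $Y$, and suppose that $T$ is conflict-free with $E^+\subsetneq T^+$. Take $x\in T^+\setminus E^+$. For each element of $Y\cup\{x\}$, choose a member of $T$ that equals or attacks it. The chosen arguments form a conflict-free set $X$ with $|X|\le k+1$, $Y\subseteq X^+$ and $X^+\not\subseteq E^+$. This is a contradiction.

Now let $|stg(G)|\le k+1$ and $E\in stg(G)$. For each $T\in stg(G)$ with $T^+\ne E^+$, the set $E^+\setminus T^+$ is non-empty. Put one of its elements into $Y$, so that $|Y|\le k$. Let $X$ be conflict-free with $Y\subseteq X^+$, and take $T\in stg(G)$ with $X^+\subseteq T^+$. Then $Y\subseteq T^+$, which forces $T^+=E^+$. Thus $X^+\subseteq E^+$. ∎

Next we need a variant of the standard reduction of Dimopoulos and Torres (1996). For a 3-CNF $\varphi$ with variables $V$ and clauses $C$, let $F_\varphi$ have the arguments $V\cup\bar V\cup C\cup\{t,u,z\}$ and the following attacks:

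- $(x,\bar x)$, $(\bar x,x)$, $(u,x)$ and $(u,\bar x)$ for $x\in V$;
- $(c,c)$, $(c,t)$ and $(l,c)$ for $c\in C$ and each literal $l$ of $c$;
- $(t,u)$ and $(u,u)$.

The argument $z$ is isolated, and $\|F_\varphi\|=O(|V|+|C|)$.

**Proposition 2.** *Let $\sigma\in\{prf,sem\}$. If $\varphi$ is unsatisfiable, then $\sigma(F_\varphi)=\{\{z\}\}$. Otherwise $\{z\}\notin\sigma(F_\varphi)$.*

*Proof.* A conflict-free set contains only literals, $t$ and $z$. An admissible set containing a literal must attack $u$, so it contains $t$. An admissible set containing $t$ attacks all clauses, so its literals are consistent and satisfy $\varphi$. For unsatisfiable $\varphi$, the only admissible sets are therefore $\emptyset$ and $\{z\}$. If $M$ is the set of literals true in a model of $\varphi$, then $M\cup\{t,z\}$ is admissible. Hence $\{z\}$ is neither preferred nor semi-stable. ∎

Finally, we recall the folklore encoding of circuits. A *circuit* is an acyclic directed graph whose nodes are *inputs*, which have no predecessors, and *gates*. A gate has value 1 iff all its predecessors have value 0. We identify an assignment with the set of inputs of value 1. Circuits for a polynomial-time function, with any part of the input hard-wired, can be constructed in logarithmic space (Ladner, 1975).

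Let $C$ be a circuit with input set $I$ and output gate $o$. The AF $H_C$ consists of the graph $C$, an argument $\bar x$ in mutual attack with $x$ for each $x\in I$, and a self-attacking argument $u$ attacked by $o$.

**Proposition 3.** *The map $E\mapsto E\cap I$ is a bijection from $stb(H_C)$ onto the assignments accepted by $C$. The same holds for $H_C\cup F$, provided that $A_F\subseteq I$ and every accepted assignment meets $A_F$ in a conflict-free set of $F$.*

*Proof.* Let $E$ be stable in either AF. Then $\bar x\in E$ iff $x\notin E$, and a gate is in $E$ iff none of its predecessors is. Also $u\notin E$, so $o\in E$. Thus $E\cap I$ is accepted and determines $E$. Conversely, these rules extend an accepted assignment to a conflict-free set that attacks all other arguments. ∎

## 3. Properties for Translations

A *translation* $Tr$ maps AFs to AFs. Its new arguments come from a reserved supply that does not occur in its inputs, and concatenated translations use disjoint supplies. Whenever an order on arguments is needed, we use the lexicographic order of their names. The following notions are those of Dvořák and Woltran (2011), except for projectivity.

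**Definition 4.** A translation $Tr$ is

- *efficient* if it is computable in logarithmic space;
- *covering* if $F\subseteq Tr(F)$ for all $F$;
- *embedding* if it is covering and adds no attack within $A_F$;
- *monotone* if $F\subseteq F'$ implies $Tr(F)\subseteq Tr(F')$.

**Definition 5.** For semantics $\sigma,\tau$, a translation $Tr$ is

- *exact* for $\sigma\Rightarrow\tau$ if $\sigma(F)=\tau(Tr(F))$ for all $F$;
- *projective* if $\sigma(F)=\{E\cap A_F\mid E\in\tau(Tr(F))\}$ for all $F$;
- *faithful* if it is projective and $|\sigma(F)|=|\tau(Tr(F))|$ for all $F$.

It is *weakly exact* or *weakly faithful* if the respective condition holds with $\tau(Tr(F))\setminus\mathcal S$ in place of $\tau(Tr(F))$. Here $\mathcal S$ is a collection of sets of reserved arguments that does not depend on $F$.

The members of $\tau(Tr(F))\cap\mathcal S$ are the *remainder extensions* of $Tr(F)$. We say that $Tr$ has *bounded remainder* if their number is bounded by a constant. This holds for faithful translations and whenever $\mathcal S$ is finite.

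We use two translations of Dvořák and Woltran (2011, Theorems 1 and 4). Both are efficient, monotone and embedding.

- $Tr_1$ is exact for $prf\Rightarrow sem$. It doubles the number of arguments, and $\|Tr_1(F)\|\le5\|F\|$.
- $Tr_4$ satisfies $stb(F)=\tau(Tr_4(F))\setminus\{\emptyset\}$ for $\tau\in\{adm,com,prf\}$.

The next lemma shows that monotonicity is easy to obtain in our setting. The idea of treating each input size separately resembles the use of slice functions in circuit complexity (Berkowitz, 1982).

**Lemma 1.** *Let $Tr$ be an embedding translation that adds at most $q(\|F\|)$ arguments, for a polynomial $q$. Then there is a monotone and embedding translation $Tr'$, computable in logarithmic space from $F$ and $Tr(F)$, with the following property. For $\tau\in\{stb,stg\}$, there is a bijection from $\tau(Tr(F))$ to $\tau(Tr'(F))$ that preserves intersections with $A_F$.*

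*Proof.* Let $s=\|F\|$. Rename the new arguments of $Tr(F)$ to $d_{s,1},d_{s,2},\dots$, and put
$$J_s=\{d_{\ell,j}\mid 1\le \ell<s,\ 1\le j\le q(\ell)\}.$$
Obtain $Tr'(F)$ by adding the arguments $J_s\cup\{t\}$, where $t$ is new, and the attacks
$$(J_s\times J_s)\cup(J_s\times A_F)\cup(A_F\times J_s)\cup(\{t\}\times J_s).$$
This translation is embedding. If $F\subsetneq F'$, then $s<s'=\|F'\|$, so all new arguments of $Tr'(F)$ other than $t$ lie in $J_{s'}$. Every attack of $Tr'(F)$ outside $R_F$ is therefore among the attacks just displayed, taken for $F'$. Hence $Tr'$ is monotone.

The maximal conflict-free sets of $Tr'(F)$ are the sets $X\cup\{t\}$ with $X$ maximal conflict-free in $Tr(F)$. The range of such a set is $X^+_{Tr(F)}\cup J_s\cup\{t\}$. So $X\mapsto X\cup\{t\}$ is the required bijection. ∎

## 4. Translations

In Theorems 1–3 it suffices to treat $sem\Rightarrow stg$. The statements for $prf\Rightarrow stg$ follow by applying $Tr_1$ first.

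### 4.1 A Translation Scheme

Under stable semantics, a constraint can be enforced by a self-attacking argument that is attacked when the constraint holds. Under stage semantics this fails, because a set may give up that argument in exchange for other parts of its range. We therefore give each constraint an *escape argument*, whose range exceeds that of every set violating the constraint. Single arguments of a similar kind appear in Proposition 2 and Translation 3 of Dvořák and Woltran (2011).

Fix $F=(A,R)$. A *term* is a new argument $w$ labeled with a pair $(P_w,N_w)$ of subsets of $A$. A set $S\subseteq A$ *satisfies* $w$ if $P_w\subseteq S$ and $N_w\cap S=\emptyset$. Put
$$\hat N_w=N_w\cup\{a\in A\mid a\rightarrowtail P_w\text{ or }P_w\rightarrowtail a\}.$$
A conflict-free set that satisfies $w$ is disjoint from $\hat N_w$. A *test* is a finite, possibly empty, set of terms. A set *passes* the test if it satisfies one of these terms.

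**Translation 1.** Let $D_1,\dots,D_k$ be pairwise disjoint tests, and let $Z_1,\dots,Z_k$ be conflict-free sets of $F$. Let $W$ consist of the terms of all $D_i$, a term $\top$ labeled $(\emptyset,\emptyset)$, and a term $\bar a$ labeled $(\emptyset,\{a\})$ for each $a\in A$. Define $G=(A^*,R^*)$ by

$$
\begin{aligned}
A^*={}&A\cup W\cup\{c_i,e_i\mid 1\le i\le k\},\\
R^*={}&R\cup\{(a,w)\mid w\in W,\ a\in\hat N_w\}\\
&\cup\{(v,w)\mid v,w\in W,\ \hat N_v\cap P_w\neq\emptyset\}\\
&\cup\{(w,c_i)\mid 1\le i\le k,\ w\in D_i\}\\
&\cup\{(c_i,c_i),(\top,e_i)\mid 1\le i\le k\}\\
&\cup\{(e_i,x)\mid 1\le i\le k,\ x\in A^*\setminus(Z_i\cup\{c_i,e_i\})\}.
\end{aligned}
$$

The argument $c_i$ records whether $D_i$ is passed, and $e_i$ is its escape argument. No attack is added within $A$. For a conflict-free set $S$ of $F$, let
$$S^*=S\cup\{w\in W\mid S\text{ satisfies }w\}.$$
Call $S$ *good* if it is conflict-free and passes all tests. Call it *optimal* if it is good and its range in $F$ is maximal among the ranges of good sets.

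**Lemma 2.** *Suppose that every stable extension of $F$ is good. Then $stg(G)$ consists exactly of*

1. *the sets $S^*$ with $S$ optimal, and*
2. *if $stb(F)=\emptyset$, the sets $X_i=Z_i\cup\{e_i\}$ for $1\le i\le k$.*

*Proof.* Call the sets $X_i$, and the sets $S^*$ with $S$ conflict-free in $F$, *candidates*. We first compute their ranges. Each $X_i$ is conflict-free and has range $A^*\setminus\{c_i\}$.

Let $S$ be conflict-free in $F$. For terms $v,w\in S^*$ we have $\hat N_v\cap S=\emptyset$ and $P_w\subseteq S$, so $S^*$ is conflict-free. Let $w\in W\setminus S^*$. Either some $a\in S\cap N_w$ attacks $w$, or there is an $a\in P_w\setminus S$, and then $\bar a\in S^*$ attacks $w$. Moreover, $\top\in S^*$ attacks every $e_i$, and terms do not attack $A$. Hence
$$(S^*)^+_G=S^+_F\cup W\cup\{e_1,\dots,e_k\}\cup\{c_i\mid S\text{ passes }D_i\}.\tag{1}$$

Next we show that every conflict-free set $X$ of $G$ is contained in a candidate. If $e_i\in X$, then $X\subseteq X_i$. If $X$ contains no escape argument, then $X\subseteq A\cup W$, and we put
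$$S=(X\cap A)\cup\bigcup_{w\in X\cap W}P_w .$$
Let $v\in X\cap W$. As $X$ is conflict-free, $\hat N_v$ is disjoint from $X\cap A$ and from $P_w$ for all $w\in X\cap W$, including $w=v$. Thus $\hat N_v\cap S=\emptyset$, and $S$ satisfies $v$. Suppose that $(a,b)\in R$ with $a,b\in S$. These arguments cannot both lie in $X$. So one lies in $P_v$ for some $v\in X\cap W$, and the other then lies in $\hat N_v$, which is impossible. Hence $S$ is conflict-free and $X\subseteq S^*$.

It follows that the stage extensions of $G$ are the candidates whose range is maximal among the ranges of candidates. There are three cases.

- If $S$ is conflict-free but fails $D_i$, then it is not stable. By (1), the range of $S^*$ misses $c_i$ and an element of $A$. It is thus properly contained in the range of $X_i$.
- If $S$ is good, the range of $S^*$ contains all $c_i$. It can only be exceeded by the range of some $T^*$ with $T$ good. By (1), this happens iff $S^+_F\subsetneq T^+_F$.
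- The range of $X_i$ is exceeded iff some candidate has range $A^*$. By (1) and the hypothesis, this holds iff $F$ has a stable extension. ∎

### 4.2 Weakly Faithful Translations

A conflict-free set $S$ is admissible iff, for every $b\in A$,
$$b\text{ does not attack }S,\quad\text{or}\quad S\text{ attacks }b.\tag{$\alpha_b$}$$
We express these conditions by tests. Handling a block of arguments in a single test saves escape arguments at the price of more terms.

**Translation 2.** Let $\mathcal B$ be a partition of $A$. For $B\in\mathcal B$, consider all functions $f:B\to A\cup\{\bot\}$ such that each $f(b)$ is either $\bot$ or an attacker of $b$. The test $D_B$ has one term $w_{B,f}$ for each such $f$, labeled with
$$P=f(B)\setminus\{\bot\},\qquad N=\{a\mid b\rightarrowtail a\text{ for some }b\in B\text{ with }f(b)=\bot\}.$$
The AF $Tr_{\mathcal B}(F)$ is given by Translation 1, indexed by $B\in\mathcal B$, with these tests and with all $Z_B=\emptyset$.

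For example, let $F=(\{a,b\},\{(a,a),(a,b)\})$ and take singleton blocks. The set $\{b\}$ is a stage extension of $F$, but it fails $D_{\{a\}}$. In the translated AF, the range of $\{b\}^*$ misses $a$ and $c_{\{a\}}$, so it is exceeded by the range of $\{e_{\{a\}}\}$.

**Lemma 3.** *The stage extensions of $Tr_{\mathcal B}(F)$ are the sets $S^*$ with $S\in sem(F)$ and, if $stb(F)=\emptyset$, the sets $\{e_B\}$ with $B\in\mathcal B$.*

*Proof.* If $S$ satisfies $w_{B,f}$, then $(\alpha_b)$ holds for each $b\in B$. Conversely, suppose that $(\alpha_b)$ holds for each $b\in B$. Let $f(b)$ be an attacker of $b$ in $S$ if there is one, and $\bot$ otherwise. Then $S$ satisfies $w_{B,f}$. Hence the good sets are the admissible sets, which include the stable ones, and the optimal sets are the semi-stable extensions. Lemma 2 applies. ∎

**Theorem 1.** *Let $\sigma\in\{prf,sem\}$. With an infinite collection of remainder sets, there are embedding and weakly faithful translations for $\sigma\Rightarrow stg$ of each of the following kinds, where $s=\|F\|$:*

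1. *efficient and monotone, with at most $2|A_F|$ remainder extensions;*
2. *for any given $k\ge1$, computable in time $2^{O(s/k)}$ times a polynomial in the input length, with at most $k$ remainder extensions;*
3. *efficient, with $O(s/\log s)$ remainder extensions.*

*Proof.* Let $\mathcal S$ consist of all sets $\{e_B\}$, where $B$ is a finite set of input arguments. By Lemma 3, every choice of partitions gives an embedding and weakly faithful translation for $sem\Rightarrow stg$ with at most $|\mathcal B|$ remainder extensions. Let $n=|A|$, and let $d(b)$ be the number of attackers of $b$. Then $|D_B|=\prod_{b\in B}(1+d(b))$.

For (1), take singleton blocks. There are $O(s)$ arguments, and the attacks can be listed in logarithmic space. When $F$ grows, every argument of the translation persists, every $P_w$ stays the same, and every $\hat N_w$ can only grow. So every attack persists. The factor 2 in the statement accounts for $Tr_1$.

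For (2), write $A=\{a_1,\dots,a_n\}$ and $m_i=\sum_{j<i}d(a_j)$, so that $m_i<s$. Group the $a_i$ by the value of $\lfloor km_i/s\rfloor$. This gives at most $k$ blocks. Each is an interval $B=\{a_i,\dots,a_j\}$ with $m_j-m_i<s/k$. Using $1+d\le2^d$, we obtain
$$|D_B|\le 2^{m_j-m_i}\,(1+d(a_j))\le (n+1)\,2^{s/k}.$$
There are at most $n$ blocks, and the time bound follows.

For (3), take $k=\lceil s/\lceil\log_2(s+1)\rceil\rceil$ in (2). Each $|D_B|$ is then polynomial in $s$. A function $f$ can be stored as a mixed-radix number of $O(\log s)$ bits, from which each $f(b)$ is computable in logarithmic space. So the translation is efficient. ∎

### 4.3 Faithful Translations

The extensions containing escape arguments need not be wasted. If some semi-stable extensions are known in advance, we can use them as the sets $Z_i$. The tests must then exclude these extensions, so that they are not counted twice. They must also exclude the admissible sets of smaller range, which might otherwise become optimal.

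Let $A=\{a_1,\dots,a_n\}$. An *initial list* of $F$ is a sequence $Z_1,\dots,Z_k$ of $k=\min(n,|sem(F)|)$ distinct semi-stable extensions with the following property: if $Z_i^+\neq Z_k^+$, then every semi-stable extension with range $Z_i^+$ is listed.

**Lemma 4.** *An initial list can be computed in polynomial time with an NP oracle.*

*Proof.* We list extensions range by range and stop as soon as $n$ are listed. Suppose that the ranges $Q_1,\dots,Q_r$ have been exhausted. Search for an admissible set whose range is contained in no $Q_j$. If there is none, all semi-stable extensions are listed. Otherwise, replace the set by an admissible set of strictly larger range as long as possible, which is at most $n$ times. This gives a new maximal range $Q_{r+1}$. Then search repeatedly for an unlisted admissible set with range $Q_{r+1}$, and list it. Altogether we solve polynomially many NP search problems. ∎

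**Translation 3.** If $stb(F)\ne\emptyset$, let $Tr_{\mathrm{NP}}(F)=F$. Otherwise, compute an initial list $Z_1,\dots,Z_k$ and apply Translation 1 with the following tests.

If $k<n$, all $D_i$ are empty. If $k=n$, put $Q=Z_n^+$ and let $D_i$ express the conjunction of three conditions on $S$:

- (i) $(\alpha_{a_i})$ holds;
- (ii) if $Z_i^+\ne Q$, then $S^+\not\subseteq Z_i^+$, and if $Z_i^+=Q$, then $S\not\subseteq Z_i$;
- (iii) if $a_i\in Q$, then $a_i\in S^+$ or $S^+\not\subseteq Q$.

These tests are small. Condition (i) is a disjunction of at most $n+1$ terms. Since $S^+=\bigcup_{x\in S}\{x\}^+$, each of (ii) and (iii) either is trivially true or says that $S$ meets a known subset of $A$. Each is thus a disjunction of at most $n$ terms. The conjunction of terms labeled $(P,N)$ and $(P',N')$ is the term labeled $(P\cup P',N\cup N')$. Multiplying out gives $|D_i|\le(n+1)n^2$, so $Tr_{\mathrm{NP}}(F)$ has $O(n^4)$ arguments.

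**Lemma 5.** *$Tr_{\mathrm{NP}}$ is faithful for $sem\Rightarrow stg$.*

*Proof.* If $F$ has a stable extension, then $sem(F)=stg(F)$. Assume that it has none. By Lemma 2, each listed extension is represented by $Z_i\cup\{e_i\}$, and it remains to show that the optimal sets are exactly the unlisted semi-stable extensions. If $k<n$, there are no sets of either kind.

Let $k=n$. We claim that $S$ is good iff it is admissible, it is unlisted, and $S^+$ is not a proper subset of any $Z_i^+$. For conflict-free $S$, the conditions (i) together express admissibility. The conditions (iii) together say that $S^+$ is not a proper subset of $Q$. Condition (ii) excludes $S=Z_i$, and it also excludes $S^+\subsetneq Z_i^+$ when $Z_i^+\ne Q$. This proves the only-if direction.

For the if direction, only (ii) needs checking. Suppose that $Z_i^+\neq Q$ and $S^+\subseteq Z_i^+$. Then $S^+=Z_i^+$, so $S$ is semi-stable and hence listed, a contradiction. Suppose that $Z_i^+=Q$ and $S\subseteq Z_i$. Then $S\subsetneq Z_i$, so $S^+\subsetneq Z_i^+$, again a contradiction.

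By the claim, every unlisted semi-stable extension is good. It is optimal because all good sets are admissible. Conversely, let $S$ be good but not semi-stable, and take $T\in sem(F)$ with $S^+\subsetneq T^+$. By the claim applied to $S$, the set $T$ is unlisted. So $T$ is good, and $S$ is not optimal. ∎

Existence of a stable extension is an NP question. Lemmas 4, 5 and 1 therefore give the following result.

**Theorem 2.** *For $\sigma\in\{prf,sem\}$, there is a monotone, embedding and faithful translation for $\sigma\Rightarrow stg$ that has polynomial size and is computable in polynomial time with an NP oracle.*

The oracle can be avoided if UP = coNP. Section 5 shows that this assumption is necessary.

**Proposition 4.** *Assume $\mathrm{UP}=\mathrm{coNP}$, and let $\sigma\in\{prf,sem,stg\}$. Then there are efficient, monotone and embedding translations for $\sigma\Rightarrow\tau$ that are faithful for $\tau\in\{stb,stg\}$, and weakly faithful with $\mathcal S=\{\emptyset\}$ for $\tau\in\{adm,com,prf\}$.*

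*Proof.* Encode an AF $F$ with $n$ arguments by its adjacency matrix. Verification for $\sigma$ is in coNP and hence in UP. So there are a polynomial $p$ and a polynomial-time predicate $\Pi$ such that the number of $y\in\{0,1\}^{p(n)}$ with $\Pi(F,S,y)$ is one if $S\in\sigma(F)$, and zero otherwise.

Construct a circuit $C$ for $\Pi(F,\cdot,\cdot)$ whose inputs are $A_F$ and $p(n)$ new arguments. The translation $F\mapsto H_C\cup F$ is efficient and embedding. By Proposition 3, it is faithful for $\sigma\Rightarrow stb$. As $\sigma(F)\neq\emptyset$, the resulting AF has a stable extension, so the translation is also faithful for $\sigma\Rightarrow stg$. Lemma 1 makes it monotone. For the other targets, apply $Tr_4$ afterwards. ∎

### 4.4 Projective Translations

We can also avoid the oracle by letting stage semantics itself find a semi-stable extension, to be output whenever an escape argument is chosen. To this end we try all sizes of the range in parallel, a device familiar from the study of maximal solutions (Chen & Toda, 1995).

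**Translation 4.** Let $n=|A|$. For $0\le j\le n$, let $C_j$ be a circuit with inputs $A$ that accepts $S$ iff $S\in adm(F)$ and $|S^+|\ge j$. Let $H$ be the disjoint union of copies of $H_{C_0},\dots,H_{C_n}$ and of $Tr_{\mathcal B}(F)$ for the singleton partition. All copies use new arguments.

For $X\subseteq A_H$, let $S_j(X)\subseteq A$ be the set that $X$ selects on the inputs of the copy of $H_{C_j}$. Let $S(X)\subseteq A$ be the set that it selects in the copy of $Tr_{\mathcal B}(F)$. Define $\delta(X)$ as follows.

- If $X$ contains no escape argument, then $\delta(X)=S(X)$.
- Otherwise, $\delta(X)$ is the first set of largest range cardinality among the admissible members of the list $\emptyset,S_0(X),\dots,S_n(X)$.

As $\delta$ is computable in polynomial time, we can construct a circuit $C_\delta$ with inputs $A_H$ that has, for each $a\in A$, a gate $g_a$ of value 1 iff $a\notin\delta(X)$. The AF $Tr_{\mathrm{pr}}(F)$ is $H\cup C_\delta\cup F$ together with the attacks $(g_a,a)$ for $a\in A$.

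**Lemma 6.** *$Tr_{\mathrm{pr}}$ is projective for $sem\Rightarrow stg$.*

*Proof.* We first show that $\{\delta(X)\mid X\in stg(H)\}=sem(F)$. The stage extensions of a disjoint union are the unions of one stage extension from each part. By Lemma 3, those without an escape argument yield exactly the semi-stable extensions of $F$.

Let $X\in stg(H)$ contain an escape argument, and let $j$ be the largest range cardinality of an admissible set of $F$. By Proposition 3, $H_{C_j}$ has a stable extension, so all its stage extensions are stable. Hence $S_j(X)$ is admissible with a range of cardinality $j$. The same then holds for $\delta(X)$, which is therefore semi-stable.

Now write $G=Tr_{\mathrm{pr}}(F)$, and let $K$ be the set of gates of $C_\delta$. For $X\in stg(H)$, put
$$X^\delta=X\cup\{g\in K\mid g\text{ has value 1 on }X\}\cup\delta(X).$$
This set is conflict-free in $G$ and has range $X^+_H\cup K\cup A$. No argument outside $H$ attacks an argument of $H$. So every conflict-free set $Y$ of $G$ satisfies $Y^+_G\cap A_H=(Y\cap A_H)^+_H$. It follows that $X^\delta\in stg(G)$.

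Conversely, let $Y\in stg(G)$ and $X=Y\cap A_H$. Take $T\in stg(H)$ with $X^+_H\subseteq T^+_H$. Then $Y^+_G\subseteq(T^\delta)^+_G$, so these ranges are equal. Hence $X\in stg(H)$ and $K\cup A\subseteq Y^+_G$. A gate is thus in $Y$ iff none of its predecessors is. By induction along the circuit, it is in $Y$ iff it has value 1 on $X$.

In particular, $g_a\in Y$ iff $a\notin\delta(X)$, so $Y\cap A\subseteq\delta(X)$. An argument $a\in\delta(X)$ is not attacked by $Y$, because $g_a\notin Y$ and $\delta(X)$ is conflict-free. Since $a\in Y^+_G$, we get $a\in Y$. Thus $Y=X^\delta$ and $Y\cap A=\delta(X)$. ∎

The translation is efficient and embedding, and its size is polynomial in $n$. Applying Lemma 1, we obtain:

**Theorem 3.** *For $\sigma\in\{prf,sem\}$, there is an efficient, monotone, embedding and projective translation for $\sigma\Rightarrow stg$.*

## 5. Negative Results

Theorems 1–3 each relax one requirement on an efficient faithful translation. We now show that some relaxation is necessary unless UP = coNP. The result also sharpens Theorem 10 of Dvořák and Woltran (2011), which derives NP = coNP from an efficient weakly faithful translation for any of the nine pairs in (b) below.

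**Theorem 4.** *Let either (a) $\sigma\in\{prf,sem\}$ and $\tau=stg$, or (b) $\sigma\in\{prf,sem,stg\}$ and $\tau\in\{adm,stb,com\}$. The following statements are equivalent:*

1. *$\mathrm{UP}=\mathrm{coNP}$.*
2. *There is an efficient, monotone and embedding translation for $\sigma\Rightarrow\tau$ that is faithful (if $\tau\in\{stb,stg\}$) or weakly faithful with $\mathcal S=\{\emptyset\}$ (if $\tau\in\{adm,com\}$).*
3. *There is a polynomial-time weakly faithful translation for $\sigma\Rightarrow\tau$ with bounded remainder.*

*In case (b), the bound on the remainder can be omitted.*

*Proof.* (1)⇒(2) is Proposition 4, and (2)⇒(3) is immediate. For (3)⇒(1), let $Tr$ be the given translation. It suffices to show that unsatisfiability of 3-CNFs is in UP.

Consider case (a), and let $k$ bound the number of remainder extensions. On input $\varphi$, compute $G=Tr(F_\varphi)$ and guess $E\subseteq A_G$. Accept iff $E\cap A_{F_\varphi}=\{z\}$ and $E$ is $k$-certified. This check takes deterministic polynomial time.

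If $E$ is accepted, then it is a stage extension by Proposition 1. It contains $z$, so it is not a remainder set. Hence $\{z\}\in\sigma(F_\varphi)$, and $\varphi$ is unsatisfiable by Proposition 2.

Conversely, let $\varphi$ be unsatisfiable. Then $\sigma(F_\varphi)=\{\{z\}\}$. So $G$ has exactly one stage extension that is not a remainder set, and at most $k+1$ stage extensions in total. By Proposition 1, that extension is $k$-certified. Exactly one guess is therefore accepted.

In case (b), we compute from $\varphi$ an AF $F'$ and a non-empty set $E'$ such that $E'\in\sigma(F')$ iff $\varphi$ is unsatisfiable. For $\sigma\in\{prf,sem\}$, take $F_\varphi$ and $\{z\}$. For $\sigma=stg$, Lemma 3 lets us take $Tr_{\mathcal B}(F_\varphi)$ with singleton blocks and the set $\{z\}^*$. Now guess a set $E$, and accept iff $E\in\tau(Tr(F'))$ and $E\cap A_{F'}=E'$. This check takes polynomial time. Since $E'\ne\emptyset$, an accepted set is not a remainder set. By weak faithfulness, one guess is accepted if $\varphi$ is unsatisfiable, and none otherwise. ∎

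The argument for case (a) also gives a quantitative bound. The *nondeterministic exponential time hypothesis* (NETH; cf. Carmosino et al., 2016) states that, for some $\gamma>0$, the unsatisfiable 3-CNFs with $v$ variables cannot be recognized in nondeterministic time $O(2^{\gamma v})$.

We use the sparsification lemma of Impagliazzo, Paturi, and Zane (2001). For every $\varepsilon>0$ there is a constant $c$ such that each 3-CNF with $v$ variables can be transformed, in deterministic time $2^{\varepsilon v}v^{O(1)}$, into an equivalent disjunction of at most $2^{\varepsilon v}$ 3-CNFs over the same variables, each with at most $cv$ clauses.

**Theorem 5.** *Assume NETH, and let $\sigma\in\{prf,sem\}$. Let $k,T:\mathbb N\to\mathbb N$ satisfy $T(s)\ge s$ and*
$$(k(s)+1)\log T(s)=o(s).$$
*Then no weakly faithful translation for $\sigma\Rightarrow stg$ has at most $k(\|F\|)$ remainder extensions and is computable in time $T(\|F\|)$ times a polynomial in the input length.*

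*In particular, under NETH, no such translation runs in polynomial time with $o(s/\log s)$ remainder extensions, and none runs in time $2^{o(s)}$ with bounded remainder.*

*Proof.* Suppose that $Tr$ is such a translation, and fix $\varepsilon>0$. Given a 3-CNF with $v$ variables, apply the sparsification lemma. For each resulting formula $\psi$, the size $s=\|F_\psi\|$ is $\Theta(v)$, with constants depending on $\varepsilon$.

For each $\psi$ in turn, compute $G=Tr(F_\psi)$ and guess a number $j\le s$ and a set $E\subseteq A_G$. Check that $E\cap A_{F_\psi}=\{z\}$ and that $E$ is $j$-certified. Reject if the check fails or if the work for $\psi$ exceeds $2^{\varepsilon v}$ steps. Accept if all checks succeed.

As in the proof of Theorem 4, a successful check shows that $\psi$ is unsatisfiable, whatever the value of $j$. Conversely, let $\psi$ be unsatisfiable and $v$ large. Then $k(s)\le s$, and the check succeeds for $j=k(s)$ and a suitable $E$. Since $G$ has size $T(s)^{O(1)}$, the work for $\psi$ takes $T(s)^{O(k(s)+1)}=2^{o(v)}$ steps, which is within the limit.

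Handling small $v$ directly, we recognize unsatisfiability in nondeterministic time $2^{2\varepsilon v}v^{O(1)}$. As $\varepsilon$ was arbitrary, this contradicts NETH. ∎

Under NETH, the bound in Theorem 1(3) is thus optimal up to a constant factor. So is the exponent in Theorem 1(2) for $1\le k\le s/\log s$.

It remains to treat exact translations from grounded semantics. Theorem 13 of Dvořák and Woltran (2011) uses the fact that verification for the target semantics is in L. For our three targets verification is coNP-complete. We avoid it by testing only admissibility or conflict-freeness of a known superset of the grounded extension.

**Theorem 6.** *Let $\tau\in\{prf,sem,stg\}$. There is an efficient exact translation for $grd\Rightarrow\tau$ iff $\mathrm L=\mathrm P$. The same holds for weakly exact translations, with any collection of remainder sets.*

*Proof.* We use the reduction from the proof of Proposition 1 of Dvořák and Woltran (2011). Given a definite Horn theory $\Theta$ and an atom $x$, it constructs in logarithmic space an AF $F$ with the following property. Let $U$ be the set of arguments of $F$ that do not attack themselves. Then $x$ is in the least model of $\Theta$ iff $U$ is the grounded extension of $F$. Deciding this is P-hard.

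Let $Tr$ be efficient and weakly exact, and let $E$ be the grounded extension of $F$. Then $E\subseteq U$ and $E\in\tau(Tr(F))$. For $\tau\in\{prf,sem\}$, the set $E$ is a maximal admissible set of $Tr(F)$. Hence $U=E$ iff $U$ is an admissible set of $Tr(F)$. For $\tau=stg$, it is a maximal conflict-free set. Hence $U=E$ iff $U$ is a conflict-free set of $Tr(F)$. Both conditions can be checked in logarithmic space, so $\mathrm L=\mathrm P$.

Conversely, assume $\mathrm L=\mathrm P$. Then the grounded extension $E$ of any AF $F$ is computable in logarithmic space. For $\tau=stg$, add a self-attack to every argument outside $E$. The conflict-free sets are now the subsets of $E$, so $E$ is the only stage extension.

For $\tau\in\{prf,sem\}$, add a self-attacking argument $h_{a,\ell}$ that attacks $a$, for each $a\in A_F$ and $1\le\ell\le\|F\|$. Let $a$ attack $h_{a,\ell}$ iff $\ell<\|F\|$ or $a\in E$. The admissible sets of the resulting AF are the admissible sets of $F$ contained in $E$. So $E$ is its only preferred and its only semi-stable extension. ∎

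The last translation is embedding, and it is monotone because $F\subsetneq F'$ implies $\|F\|<\|F'\|$. The one for stage semantics is covering but not monotone, and no weakly exact translation for $grd\Rightarrow stg$ has both properties. To see this, let $F=(\{a,b\},\{(b,b),(b,a)\})$, and obtain $F'$ by adding an argument $c$ that attacks $b$. The grounded extensions are $\emptyset$ and $\{a,c\}$. For such a translation, $a$ does not attack itself in $Tr(F')$. Then $\{a\}$ is conflict-free in $Tr(F)$, contradicting $\emptyset\in stg(Tr(F))$.

## 6. Conclusion

Table 1 collects the answers for the five entries left open by Dvořák and Woltran (2011).

| Source ⇒ target | Kind of translation | Exists? | Theorem |
|---|---|---|---|
| $grd\Rightarrow prf,\,sem,\,stg$ | efficient, (weakly) exact | iff L = P | 6 |
| $prf,\,sem\Rightarrow stg$ | efficient, faithful | iff UP = coNP | 4 |
| $prf,\,sem\Rightarrow stg$ | efficient, weakly faithful, bounded remainder | iff UP = coNP | 4 |
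| $prf,\,sem\Rightarrow stg$ | polynomial time, weakly faithful, $o(s/\log s)$ remainder extensions | no, under NETH | 5 |
| $prf,\,sem\Rightarrow stg$ | efficient, weakly faithful, $O(s/\log s)$ remainder extensions | yes | 1 |
| $prf,\,sem\Rightarrow stg$ | polynomial time with NP oracle, faithful | yes | 2 |
| $prf,\,sem\Rightarrow stg$ | efficient, projective | yes | 3 |

Table 1: The formerly open cases, where $s$ is the size of the source AF.

Dvořák and Woltran gave an efficient exact translation for $stg\Rightarrow sem$. With respect to efficient faithful translations, semi-stable semantics is therefore strictly more expressive than stage semantics precisely if UP ≠ coNP. By Theorems 1–3, the two semantics are nevertheless equivalent under efficient weakly faithful translations with unrestricted remainder, under faithful translations of polynomial size, and under efficient projective translations.

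Two questions remain. First, efficient weakly faithful translations for $sem\Rightarrow prf$ and $stg\Rightarrow prf$ exist if UP = coNP (Proposition 4) and only if NP = coNP (Dvořák & Woltran, 2011, Theorem 9), but we have no exact characterization. Second, we have not determined whether the translations of Section 4 can be replaced by modular ones, that is, by translations that commute with unions of AFs.
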